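# Exact identification limits for multiple testing in dependent imaging data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local aggregation of $p$-values helps a false discovery rate (FDR) procedure find sparse, clustered signals. We ask how much any procedure can find when the noise is spatially dependent. For randomly placed clusters in stationary Gaussian noise, we compute the optimal limiting sensitivity under an incoherence condition that allows singular spectral densities. The unidentifiable clusters are those whose types maximize location entropy minus a Shannon capacity. All others are recovered by a procedure that controls the FDR in finite samples for every mean vector. For the five-point moving-average noise of Zhang, Fan and Yu (2011), point signals of density $\delta$ have critical amplitude $(1.003\ldots+o(1))\sqrt\delta\log(1/\delta)$, which tends to zero. Every aggregation over a fixed neighborhood needs an amplitude of order at least $\sqrt{\log(1/\delta)}$.

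*AMS subject classifications.* Primary 62H35, 62J15; secondary 62M40, 62B10.

*Key words and phrases.* All-or-nothing phenomenon, false discovery rate, lack of identification, sensitivity, spectral density.

## 1. Introduction

Brain maps, sky surveys and satellite images are searched for signals by testing one hypothesis at each grid point. Usually few points carry a signal, these points occur in clumps, and the noise at nearby points is correlated.

Zhang, Fan and Yu (2011) studied a *lack of identification phenomenon* (LIP), in which the FDR procedure finds almost nothing over a range of control levels; see also Chi (2007). Their $\mathrm{FDR}_L$ procedure eases it by taking local medians of $p$-values. They characterized the LIP for independent statistics, and their simulations showed a loss of power as the correlation grew. Other spatial procedures have followed [Sun et al. (2015), Zhao and Sun (2023)]. Thresholding posterior probabilities is optimal in such models [Sun and Cai (2009)], but this does not tell us how large the optimal power is.

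For independent standard normal noise, signals of density $\delta$ become identifiable at amplitude $\sqrt{2\log(1/\delta)}$ [Arias-Castro and Chen (2017), Abraham, Castillo and Roquain (2024)]. Hall and Jin (2010) showed that a well-behaved noise spectral density $f$ multiplies the effective squared amplitude in global detection by $\int 1/f$. Ji and Jin (2012) and Ke, Jin and Fan (2014) obtained selection boundaries for sparse or sparsifiable Gram matrices. In those selection problems, each signal interacts with only a few others.

Ordinary moving averages can fall outside this theory. In the first simulation model of Zhang, Fan and Yu, $f$ vanishes on a curve and $\int1/f=\infty$. On the infinite grid a single signal of any amplitude is then perfectly visible, and what limits identification is the interference among many distant signals. Sharp thresholds with such interference are known for regression with an i.i.d. Gaussian design [Reeves, Xu and Zadik (2021), Luneau, Barbier and Macris (2020)]. Those proofs use the randomness of the design, which a fixed covariance does not have.

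This paper makes three contributions.

- We compute the optimal limiting sensitivity from a variational formula (Theorems 4.2 and 4.3). To our knowledge, this is the first sharp identification threshold for a deterministic covariance in which interference matters at leading order.
- We attain that sensitivity with finite-sample FDR control for every mean vector (Theorem 4.1).
- We evaluate the formula for moving averages and for undersampled frequency data. We also show that fixed neighborhoods can miss the optimal amplitude by a factor polynomial in $1/\delta$ (Theorem 4.4).

Section 2 gives the model and a measure of the LIP, and Section 3 describes the procedure. Section 4 states the results and works out an example. Section 5 discusses limitations. The technical conditions and proofs are in the Appendices.

## 2. FDR and lack of identification under dependence

### 2.1. Model and error measures

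Fix nonzero, finitely supported *templates* $t_1,\dots,t_K:\mathbb Z^d\to[0,\infty)$, none a translate of another, with $t_k(0)>0$. They describe the possible shapes and relative heights of a cluster. Let $s_k$ be the size of the support of $t_k$, and fix weights $w_k>0$ summing to one.

A *placement* is a pair $e=(k,v)$ of a type and a site. Write $t_e=t_k(\cdot-v)$ and $\delta_e=\delta w_k$. On $\mathcal V=\{1,\dots,N\}^d$, with $n=N^d$, we observe
$$
Y=m+Z,\qquad m=\mu\sum_e\theta_e t_e,\qquad \theta_e\sim\mathrm{Poisson}(\delta_e)\ \text{independently}.\tag{2.1}
$$
The noise $Z$ is a centered stationary Gaussian field with known spectral density $f$, independent of the counts. Both $\mu>0$ and $f$ may depend on $\delta$. Unmarked integrals are averages over $\xi\in[-\pi,\pi]^d$, and $\hat t(\xi)=\sum_v t(v)e^{-i\xi\cdot v}$.

We test $H_0(v):m(v)=0$ for $v\in\mathcal V$. Let $\mathcal V_1$ be the set of false nulls. For a rejection set $\mathcal R$,
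$$
\mathrm{FDR}=E\frac{|\mathcal R\setminus\mathcal V_1|}{|\mathcal R|\vee1},\qquad
\mathrm{sensitivity}=\frac{E|\mathcal R\cap\mathcal V_1|}{E|\mathcal V_1|}.
$$
Put $L=\log(1/\delta)$. Throughout, $n\to\infty$ first and then $\delta\to0$. Symbols such as $o(1)$ and $o(\delta n)$ refer to this iterated limit.

### 2.2. A measure of the unavoidable LIP

For $A\subseteq\{1,\dots,K\}$, set
$$
w(A)=\sum_{k\in A}w_k,\qquad g_A=\delta\mu^2\sum_{k\in A}w_k|\hat t_k|^2,\qquad
C_f(A)=\frac12\int\log\Big(1+\frac{g_A}{f}\Big).
$$
The clusters with types in $A$ have spectral density $g_A$, and their entropy per site is about $\delta Lw(A)$. A Gaussian signal with the same spectrum would transmit $C_f(A)$ nats per site. Write
$$
c(A)=\lim_{\delta\to0}\frac{C_f(A)}{\delta L}.
$$

**Definition 1.** The *unidentifiable types* and the *identifiable proportion* are
$$
A^*=\operatorname*{arg\,max}_{A\subseteq\{1,\dots,K\}}\{w(A)-c(A)\},\qquad
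\beta=\frac{\sum_{k\notin A^*}w_ks_k}{\sum_kw_ks_k}.\tag{2.2}
$$

For *point signals*, meaning $K=1$ and $t_1=1_{\{0\}}$, $\beta$ jumps from zero to one at
$$
\int\log\Big(1+\frac{\delta\mu^2}{f}\Big)=2\delta\log\frac1\delta.\tag{2.3}
$$

## 3. Proposed procedure for imaging data

Fix a control level $\alpha\in(0,1)$. The tuning parameters are a spectral density $\tilde f\ge(1+\delta)f$, bounded away from zero, and a number $\omega>0$.

**Step 1.** Simulate independent centered Gaussian fields $Z'$ and $Z''$ with spectral densities $f$ and $\tilde f-(1+\delta)f$. On $\mathcal V$, form
$$
\tilde Y=Y+\sqrt\delta\,Z'+Z'',\qquad Y^\circ=Y-Z'/\sqrt\delta .
$$
Given $m$, these images are independent, and the noise in $\tilde Y$ has spectral density $\tilde f$.

**Step 2.** Select each placement $e$ whose type is outside $A^*$ and for which $P(\theta_e\ge1\mid\tilde Y)>1/2$ under (2.1). Let $\mathcal R_0$ be the set of points of $\mathcal V$ covered by the selected placements.

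**Step 3.** Let $\sigma_\circ^2$ be the diagonal entry, and $\lambda_n$ the largest eigenvalue, of the noise covariance of $Y^\circ$. Let $M$ be the Lipschitz constant of
$$
h(y)=\int_{-1}^1(1-|s|)\,e^{\omega^2s^2\sigma_\circ^2/2}\cos(\omega sy)\,ds .
$$
Report $\mathcal R=\mathcal R_0$ if
$$
\sum_{v\in\mathcal R_0}h(Y^\circ(v))+M\sqrt{2\lambda_n|\mathcal R_0|/\alpha}\le\frac\alpha2|\mathcal R_0|,\tag{3.1}
$$
and report $\mathcal R=\varnothing$ otherwise.

Steps 1 and 3 protect against a wrong signal model. They use Gaussian data fission [Leiner et al. (2025)] and the Fourier estimator of a null proportion [Jin (2008)].

## 4. Properties of the procedure and limits of identification

### 4.1. Validity and asymptotic optimality

**Theorem 4.1.** *For every $n$, every choice of tuning parameters and every deterministic $m\in\mathbb R^{\mathcal V}$, the procedure of Section 3 has $\mathrm{FDR}\le\alpha$.*

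The two main theorems use Condition A in Appendix A. It asks that the maximizer in (2.2) be unique. It also asks that, after regularized whitening, distinct placements be distinguishable and each be nearly orthogonal to all but $\delta^{-o(1)}$ others. Neither $f$ nor $1/f$ need be bounded.

**Theorem 4.2.** *Under (2.1) and Condition A, the tuning parameters can be chosen so that the procedure has*
$$
\mathrm{FDR}=o(1),\qquad \mathrm{sensitivity}=\beta+o(1).
$$

**Theorem 4.3.** *Under (2.1) and Condition A, uniformly over all procedures, including randomized procedures that know the model,*
$$
\mathrm{sensitivity}\le\beta+(1-\beta)\,\mathrm{FDR}+o(1).
$$

The middle term cannot be removed, because a procedure may reject every hypothesis with probability $\alpha$.

To see the difficulty, consider point signals. The best linear filter that treats all other signals as noise has squared signal-to-noise ratio $\int\mu^2/(f+\delta\mu^2)$. This can be below the required $2L$ even above the threshold (2.3). If the signals that precede a site in lexicographic order were known, Szegő's formula would raise the ratio to about $2C_f/\delta$. The chain rule for entropy lets us use this larger ratio without knowing those signals.

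This use of Szegő's formula comes from decision-feedback equalization [Cioffi et al. (1995)]. Interleaving several types is related to Rimoldi (2001), and the lattice plays the role of spatial coupling in Donoho, Javanmard and Montanari (2013). In general, the remaining interference cannot be treated as Gaussian [Carmon and Shamai (2015)]. We show that it can be here, and convert the resulting entropy bounds into both recovery and impossibility.

### 4.2. Conditions for lack of identification

The first corollary recovers the familiar regime, in which each type has its own threshold. It allows long-range dependence.

**Corollary 1.** *Let $f$ be fixed, with $\log f$ integrable and $J_k=\int|\hat t_k|^2/f<\infty$ for all $k$. Let $\mu^2=2uL$, where $u>0$ and $uJ_k\ne1$ for all $k$. Then Theorems 4.2 and 4.3 hold with $A^*=\{k:uJ_k<1\}$.*

A symmetric moving average has $f=a^2$, where $a$ is a real, even trigonometric polynomial. Call $a$ *curved* if $\Gamma=\{a=0\}$ is nonempty and, at each point of $\Gamma$, both $\nabla a$ and some principal curvature of $\Gamma$ are nonzero. With $dS$ denoting surface measure on $\Gamma$, put
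$$
d\nu=\frac{\pi\,dS}{(2\pi)^d|\nabla a|},\qquad \kappa=\nu(\Gamma).
$$

**Corollary 2.** *Let $a$ be curved and fix $u>0$.*

I. *Let $f=a^2$ and $\mu=u\sqrt\delta L$. Suppose that no $\hat t_k$, and no $\hat t_e-\hat t_{e'}$ with $e\ne e'$, vanishes identically on $\Gamma$. Then*
$$
c(A)=u\int_\Gamma\Big(\sum_{k\in A}w_k|\hat t_k|^2\Big)^{1/2}d\nu,
$$
*and Theorems 4.2 and 4.3 hold whenever $A^*$ is unique.*

II. *Consider point signals and $f=a^2+\sigma^2$, where $0\le\sigma=\sigma(\delta)\to0$. Let $\mu=u\mu_*$, with*
$$
\mu_*^2=\frac{\delta L^2}{\kappa^2}+\frac{2\sigma L}{\kappa}.
$$
*The conclusions of Theorems 4.2 and 4.3 hold with $\beta=1$ if $u>1$, and with $\beta=0$ if $u<1$.*

Part II shows how the threshold changes when a little white noise is added. The next corollary treats an image that is informative only on a thin set of frequencies, as in undersampled Fourier imaging.

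**Corollary 3.** *Consider point signals with $\delta\mu^2=z>0$ fixed. Let $\Omega=-\Omega$ have normalized measure $|\Omega|=u\delta L$, with $u>0$ fixed. Let $f=1$ on $\Omega$ and $f=\delta^{-3}$ elsewhere, and put $\chi(x)=|\Omega|^{-1}\int 1_\Omega\cos(\xi\cdot x)$. Suppose that $\sup_{x\ne0}\chi(x)$ is bounded away from one, and that $|\chi(x)|\le L^{-6}$ for all but $\delta^{-o(1)}$ sites $x$. Then Theorems 4.2 and 4.3 hold with $\beta=1$ if $u\log(1+z)>2$, and with $\beta=0$ if $u\log(1+z)<2$.*

This has the form of the Gaussian-design threshold of Reeves, Xu and Zadik (2021), although $\Omega$ is deterministic.

Fixed neighborhoods cannot benefit from spectral zeros, whatever aggregation they use.

**Theorem 4.4.** *Fix $f>0$ a.e. and a finite neighborhood $\mathcal N\ni0$. Let $p^*(v)=F\big((Y(v+x))_{x\in\mathcal N}\big)$, where $F$ is measurable and may depend on $\delta$. Let $\mathcal R=\{v:v+\mathcal N\subseteq\mathcal V,\ p^*(v)\le\hat\tau\}$ for any data-driven threshold $\hat\tau$. If $\mu^2=o(L)$, then $\mathrm{sensitivity}\le\mathrm{FDR}+o(1)$.*

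### 4.3. An illustrative example

The noise in Example 1 of Zhang, Fan and Yu (2011) is the normalized sum of white noise over a point and its four neighbors. Thus
$$
a(\xi)=(1+2\cos\xi_1+2\cos\xi_2)/\sqrt5 .
$$
On $\Gamma$ we have $\cos\xi_1+\cos\xi_2=-1/2$, so the gradient does not vanish. The curvature is a nonzero multiple of $(\cos\xi_1+\cos\xi_2)(1-\cos\xi_1\cos\xi_2)$, so $a$ is curved.

The constant $\kappa$ equals $\pi$ times the density of $a(\xi)$ at zero, for uniform $\xi$. The classical density of states of the square lattice gives
$$
\kappa=\frac{\sqrt5}{2\pi}\int_0^{\pi/2}\frac{dx}{\sqrt{1-\frac{15}{16}\sin^2x}}\approx0.997 .
$$

**Table 1.** Critical amplitudes for point signals. The entries evaluate the leading-order formulas and are not simulation results.

| $\delta$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ |
|---|---|---|---|---|
| Independent noise, $\sqrt{2L}$ | 3.72 | 4.29 | 4.80 | 5.26 |
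| Five-point noise, $\sqrt\delta L/\kappa$ | 0.219 | 0.092 | 0.037 | 0.014 |

Under this noise, sparser signals are easier to identify. At any fixed amplitude, the optimal sensitivity tends to one, while that of $\mathrm{FDR}_L$ is at most its FDR plus $o(1)$.

Types also interact. Take one-point templates of heights $1$ and $2$ with equal weights. Corollary 2 gives, to three decimals, $\beta=0$ for $\kappa u<0.572$, $\beta=1/2$ for $0.572<\kappa u<0.707$, and $\beta=1$ beyond that. If the weak signals were removed, the strong ones would be found from $\kappa u=0.354$. Signals that cannot themselves be identified can therefore hide stronger ones.

## 5. Discussion

Formula (2.2) separates the lack of identification caused by a particular procedure from the part that is inherent in the data. For moving-average noise, the two can occur at very different amplitudes.

The power results assume known Gaussian noise, randomly placed clusters from a known finite family, and an image that is large relative to the sparsity. We do not claim that Step 2 can be computed in time polynomial in $1/\delta$. Flat zero sets, such as that of the box average in Example 2 of Zhang, Fan and Yu (2011), are not covered by Corollary 2. We leave their sharp threshold open.

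## Appendix A: Proofs of Theorems 4.1–4.3

Write $g=g_{\{1,\dots,K\}}$.

**Condition A.**

A1. The function $\log f$ is integrable, the limits $c(A)$ exist and are finite, and $w(A)-c(A)$ has a unique maximizer.

A2. For every $\varepsilon>0$ there are a constant $c_0>0$ and spectral densities $\tilde f\ge f$, with $\inf\tilde f>0$ for each $\delta$, such that the following hold for small $\delta$.

- (a) $C_{\tilde f}(A)\ge C_f(A)-\varepsilon\delta L$ for all $A$.
- (b) The matrix $G(e,e')=\mu^2\int\hat t_e\overline{\hat t_{e'}}/\tilde f$ has diagonal entries at most $L^2$. Each row has at most $\Delta=\delta^{-o(1)}$ entries exceeding $L^{-4}$ in absolute value.
- (c) $\mu^2\int|\hat t_e-\hat t_{e'}|^2/(\tilde f+g)\ge c_0L$ for all $e\ne e'$.

Multiplying $\tilde f$ by $1+\delta$ preserves A2 after adjusting constants, so we may assume $\tilde f\ge(1+\delta)f$.

We use **Szegő's formula** [Helson and Lowdenslager (1958), Tilli (1998)]. Let $X$ be a stationary Gaussian field on $\mathbb Z^d$ with spectral density $F$. Suppose that $X$ is scalar with $\log F$ integrable, or vector valued with $F$ and $F^{-1}$ bounded. Then, with $\prec$ the lexicographic order,
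$$
\lim_n\frac1n\log\det\operatorname{Cov}(X_{\mathcal V})
=\log\det\operatorname{Cov}\{X(0)\mid X(x),\,x\prec0\}=\int\log\det F.\tag{A.1}
$$

A *filter* is a finitely supported function $\phi:\mathbb Z^d\to\mathbb R$. For a set $U$ of placements, define
$$
b_e(\phi)=\mu\langle\phi,t_e\rangle,\qquad
V_U(\phi)=\int|\hat\phi|^2\tilde f+\sum_{e\in U}\delta_eb_e(\phi)^2,
$$
$$
T_U(\phi)=\langle\phi,\tilde Z\rangle+\sum_{e\in U}b_e(\phi)(\theta_e-\delta_e),
$$
where $\tilde Z$ is the noise in $\tilde Y$. Thus $T_U(\phi)$ has variance $V_U(\phi)$. If $\phi$ is supported in $\mathcal V$, then $T_U(\phi)$ can be computed from $\tilde Y$ and the counts of the placements outside $U$ whose supports meet $\mathcal V$.

Entropy and mutual information are denoted by $H$ and $I$. A Poisson count with mean of order $\delta$ satisfies $H(\theta\mid1\{\theta\ge1\})=O(\delta^2L)$.

### A.1. Two lemmas

The lemmas hold for any fixed positive weights, whether or not they sum to one.

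**Lemma 1.** *Fix $\delta$ and disjoint sets $B,D$ of types. Let $r_k\ge0$, $k\in B$, satisfy*
$$
2\delta L\sum_{k\in A}w_kr_k<1-\exp\big[-2\{C_{\tilde f}(A\cup D)-C_{\tilde f}(D)\}\big]\tag{A.2}
$$
*for every nonempty $A\subseteq B$. Then there is $\ell<\infty$ such that, for every finite $\mathcal V'\subset\mathbb Z^d$, the set $B\times\mathcal V'$ has an ordering with the following property.*

*Let $U(e)$ consist of $e$, the placements after it, and $D\times\mathbb Z^d$. Each $e=(k,v)$ with $r_k>0$ has a filter $\phi$, supported within distance $\ell$ of $v$, with*
$$
b_e(\phi)=1,\qquad V_{U(e)}(\phi)\le\frac1{2r_kL}.
$$

*Proof.* Put $\rho(e\mid U)=\sup_\phi b_e(\phi)^2/V_U(\phi)$. Define $\rho_\ell$ in the same way, using filters supported within distance $\ell$ of the site of $e$.

We first show that $\rho_\ell\uparrow\rho$ uniformly. Let $\psi_e=\mu\hat t_e/\tilde f^{1/2}\in L^2$ and $Q_U=\sum_{e\in U}\delta_e\psi_e\otimes\psi_e$. Trigonometric polynomials are dense in $L^2(\tilde f)$, so
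$$
\rho(e\mid U)=\langle\psi_e,(\mathrm{Id}+Q_U)^{-1}\psi_e\rangle .
$$
The series defining $Q_U$ has positive terms. Taken over all placements, it converges strongly to multiplication by the bounded function $g/\tilde f$. Hence $Q_U$ and $(\mathrm{Id}+Q_U)^{-1}$ are strongly continuous in $U$ for the compact product topology, and $\rho(e\mid\cdot)$ is continuous. Each $\rho_\ell(e\mid\cdot)$ depends on finitely many coordinates. Dini's theorem and translation invariance give uniform convergence.

Next take a nonempty $A\subseteq B$, arbitrary sites $v_k$ for $k\in A$, and
$$
U=\{(k,v):k\in A,\ v\succeq v_k\}\cup(D\times\mathbb Z^d).\tag{A.3}
$$
We claim that
$$
\sum_{k\in A}\delta w_k\,\rho((k,v_k)\mid U)\ge1-\exp\big[-2\{C_{\tilde f}(A\cup D)-C_{\tilde f}(D)\}\big].\tag{A.4}
$$
Only second moments are involved. We may therefore replace the counts of types in $A\cup D$ by independent $N(0,\delta_e)$ variables and discard the other types. Let $Y^G$ be the resulting image on all of $\mathbb Z^d$, with noise $\tilde Z$, and put
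$$
X(x)=\big(\theta_{(k,v_k+x)}/\sqrt{\delta w_k}\big)_{k\in A}.
$$
The field $X-E(X\mid Y^G)$ is stationary and independent of $Y^G$. Its spectral matrix has one eigenvalue equal to $(\tilde f+g_D)/(\tilde f+g_D+g_A)$ and all others equal to one, whatever the $v_k$ are. By (A.1), the matrix
$$
\Sigma=\operatorname{Cov}\{X(0)\mid Y^G,\ X(x),\,x\prec0\}
$$
has determinant equal to the exponential in (A.4).

The conditioning reveals exactly the variables outside $U$. Subtracting them from $Y^G$ and projecting gives $\Sigma_{kk}=1-\delta w_k\rho((k,v_k)\mid U)$. The eigenvalues of $\Sigma$ lie in $[0,1]$, so $\det\Sigma\ge1-\operatorname{tr}(\mathrm{Id}-\Sigma)$. This proves (A.4).

The finitely many inequalities (A.2) are strict. We can thus fix $\ell$ so that every configuration (A.3) has some $k\in A$ with $\rho_\ell((k,v_k)\mid U)>2r_kL$.

Now list the sites of $\mathcal V'$ lexicographically for each type. At each stage, let $A$ be the set of types not yet exhausted and $v_k$ their next sites. Append a placement $e=(k,v_k)$ satisfying the last inequality. Since $U(e)\subseteq U$ and $V_U$ increases with $U$, the required filter exists. ∎

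The counting step in the next proof is a discrete form of the duality argument of Tomas (1975).

**Lemma 2.** *Assume A2(b), fix $r>0$, and let $V_U(\phi)\le1/(2rL)$. Then*
$$
\mathcal E(\phi)=\{e\in U:|b_e(\phi)|>L^{-2}\}
$$
*has at most $\Delta L^6$ elements for small $\delta$. If $\mathcal E(\phi)\subseteq\mathcal E\subseteq U$ and $|\mathcal E|\le\delta^{-o(1)}$, then*
$$
T_U(\phi)=\sum_{e\in\mathcal E}b_e(\phi)\theta_e+W,\qquad P(|W|\ge x)\le\delta^{rx^2-o(1)}
$$
*for each fixed $x>0$, uniformly in $U$ and $\phi$. The variable $W$ depends only on $\tilde Z$ and the counts outside $\mathcal E$.*

*Proof.* Let $j=|\mathcal E(\phi)|$, which is finite. Let $\epsilon$ be the vector of signs of $b_e$ on $\mathcal E(\phi)$, extended by zero. For small $\delta$ we have $V_U(\phi)\le1/2$. The Cauchy–Schwarz inequality and A2(b) give
$$
L^{-4}j^2\le\Big(\sum_e\epsilon_eb_e\Big)^2\le\tfrac12\,\epsilon^TG\epsilon\le\tfrac12\big(j\Delta L^2+j^2L^{-4}\big).
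$$
Hence $j\le\Delta L^6$. Cauchy–Schwarz also gives $|b_e|\le L$, so $EW=-\sum_{\mathcal E}\delta_eb_e=o(1)$.

Take $s=\pm2rxL$. Then $|sb_e|=O(1/L)$ on $U\setminus\mathcal E$, and
$$
\log Ee^{s(W-EW)}=\frac{s^2}2\int|\hat\phi|^2\tilde f+\sum_{e\in U\setminus\mathcal E}\delta_e\big(e^{sb_e}-1-sb_e\big)\le(1+o(1))\,rx^2L .
$$
Chernoff's bound completes the proof. ∎

### A.2. Proof of Theorem 4.1

We have $Eh(Y^\circ(v))=q(m(v))$, where
$$
q(y)=\Big\{\frac{\sin(\omega y/2)}{\omega y/2}\Big\}^2\ge0,\qquad q(0)=1 .
$$
Given $\tilde Y$, the sum in (3.1) therefore has mean at least $|\mathcal R_0\setminus\mathcal V_1|$. By the Gaussian Poincaré inequality, its variance is at most $M^2\lambda_n|\mathcal R_0|$.

Chebyshev's inequality shows that, with probability at least $1-\alpha/2$, the left side of (3.1) is at least $|\mathcal R_0\setminus\mathcal V_1|$. On that event the false discovery proportion of $\mathcal R$ is at most $\alpha/2$. Hence $\mathrm{FDR}\le\alpha$. ∎

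### A.3. Proof of Theorem 4.2

Let $B$ be the complement of $A^*$. If $B$ is empty, the procedure rejects nothing and $\beta=0$. Otherwise, uniqueness of $A^*$ gives $\gamma\in(0,1)$ such that
$$
c(A\cup A^*)-c(A^*)\ge(1+5\gamma)w(A)\qquad(A\subseteq B).
$$
Choose $\tilde f$ from A2 with $\varepsilon=\gamma\min_kw_k$. Let $\mathcal B$ be the set of placements with types in $B$ whose supports meet $\mathcal V$.

*An image with extra signals.* For types in $B$, add independent counts $X_e\sim\mathrm{Poisson}(\gamma\delta_e)$ and write $\theta'_e=\theta_e+X_e$. Leave the other counts unchanged, and call the resulting image $\tilde Y'$. We first prove that
$$
H(\theta'_{\mathcal B}\mid\tilde Y')=o(\delta n).\tag{A.5}
$$

Apply Lemma 1 to this enlarged model, with $D=A^*$ and $r_k=1+\gamma$. The left side of (A.2) is $2\delta L(1+\gamma)^2w(A)$. The right side is at least $2\delta L(1+4\gamma-o(1))w(A)$, because enlarging the weights in $B$ only increases it. So the lemma applies for small $\delta$.

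Fix a placement $e$ in the ordering, and let $\phi_0$ be its filter. For each $e'\in\mathcal E(\phi_0)\setminus\{e\}$, there is a filter $\phi_{e'}$ with
$$
b_e(\phi_{e'})-b_{e'}(\phi_{e'})=1,\qquad V_{U(e)}(\phi_{e'})\le\frac4{c_0L}.
$$
Indeed, $V_{U(e)}(\phi)\le2\int|\hat\phi|^2(\tilde f+g)$, and the supremum of $(b_e-b_{e'})^2/\int|\hat\phi|^2(\tilde f+g)$ over filters is the left side of A2(c).

For fixed $\delta$, only finitely many pairs $(e,e')$ can occur up to translation. Enlarge $\ell$ to accommodate their filters, and take $\mathcal V'$ to be the set of sites at distance greater than $\ell$ from $\mathcal V^c$. All filters are then supported in $\mathcal V$.

Choose $x\in(1/2,1)$ with $(1+\gamma)x^2>1$. Guess that $\theta'_e\ge1$ exactly when
$$
T_{U(e)}(\phi_0)>x\quad\text{and}\quad T_{U(e)}(\phi_{e'})>b_e(\phi_{e'})-\tfrac12\ \text{ for all }e'\in\mathcal E(\phi_0)\setminus\{e\}.
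$$
Let $\mathcal E$ be the union of the sets $\mathcal E(\phi)$ over these filters. Its size is at most $\delta^{-o(1)}$. Apply Lemma 2 to each filter with this common $\mathcal E$, and put $\Theta=\sum_{e'\in\mathcal E}\theta'_{e'}$. There are three cases.

- The event $\Theta\ge2$ has probability at most $\delta^{2-o(1)}$.
- If $\Theta=0$, an error requires the remainder $W$ of $\phi_0$ to exceed $x$. This has probability at most $\delta^{(1+\gamma)x^2-o(1)}$.
- The event $\Theta=1$ has probability at most $\delta^{1-o(1)}$ and is independent of all the remainders. With probability at least $1-\delta^{c}$, for some constant $c>0$, they are all smaller than $1-x$ in absolute value, and the guess is then correct. If the occupied placement is $e$, all the inequalities hold. If it is $e'\in\mathcal E(\phi_0)\setminus\{e\}$, the inequality for $\phi_{e'}$ fails. Otherwise $T_{U(e)}(\phi_0)\le L^{-2}+1-x<x$.

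The error probability is thus at most $\delta^{1+\gamma'}$ for some $\gamma'>0$. The guess uses only $\tilde Y'$, the earlier counts, and the boundary counts in $\mathcal B\setminus(B\times\mathcal V')$. By Fano's inequality, the entropy of $\theta'_e$ given these is $o(\delta)$. For fixed $\delta$, the boundary counts have entropy $o(n)$. The chain rule yields (A.5).

*From entropy to recovery.* A small joint entropy does not by itself make individual counts estimable. We use the extra signals for this, following the idea of the area theorems of coding theory [Méasson et al. (2009)].

Given $(\theta'_{\mathcal B},\tilde Y')$, the variables $X_e$, $e\in\mathcal B$, are independent $\mathrm{Binomial}(\theta'_e,p)$, where $p=\gamma/(1+\gamma)$. Hence
$$
H(\theta'_{\mathcal B}\mid\tilde Y')\ge H(X_{\mathcal B}\mid\tilde Y')-\sum_{e\in\mathcal B}H(X_e\mid\theta'_e)
\ge\sum_{e\in\mathcal B}I(\theta'_e;X_e\mid\tilde Y',X_{\mathcal B\setminus\{e\}}).
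$$
Let $\zeta_e=P(X_e\ge1\mid\tilde Y',X_{\mathcal B\setminus\{e\}})$. Relative entropy dominates squared Hellinger distance, so the $e$th term is at least
$$
E\Big[\big\{1-(1-p)^{\theta'_e}\big\}^{1/2}-\zeta_e^{1/2}\Big]^2
\ge\frac p4\,P\big(1\{\zeta_e>p/4\}\ne1\{\theta'_e\ge1\}\big).
$$
Also $P(X_e\ge1,\theta_e\ge1)\le\delta^2$. By (A.5), the guesses $1\{\zeta_e>p/4,\,X_e=0\}$ for $1\{\theta_e\ge1\}$ therefore make $o(\delta n)$ errors in expectation.

These guesses are functions of $(\tilde Y,X)$, and $X$ is independent of $(\theta,\tilde Y)$. The Bayes rule in Step 2 does at least as well. Writing $\mathcal S_B$ for the set of points of $\mathcal V$ covered by clusters with types in $B$, we obtain
$$
E|\mathcal R_0\,\triangle\,\mathcal S_B|=o(\delta n).\tag{A.6}
$$

*The final check.* The law of large numbers gives $|\mathcal S_B|/n\to1-\exp(-\delta\sum_{k\in B}w_ks_k)$ in $L^1$. By (A.6), $\mathcal R_0$ has sensitivity $\beta+o(1)$, and its false discovery proportion tends to zero in probability.

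For fixed $\delta$, the positive values of $m$ are bounded away from zero. Choose $\omega$ so that $q\le\alpha/8$ at all of them. Given $(m,\tilde Y)$, the sum in (3.1) has mean at most $|\mathcal R_0\setminus\mathcal V_1|+\alpha|\mathcal R_0|/8$.

The noise covariances tend to zero with distance, by the Riemann–Lebesgue lemma, so $\lambda_n/n\to0$. The fluctuation of the sum and the square-root term in (3.1) are therefore negligible as $n\to\infty$. Hence (3.1) holds with probability $1-o(1)$. ∎

### A.4. Proof of Theorem 4.3

We may assume $A^*\ne\varnothing$. Subtract all clusters with types outside $A^*$, and call the remaining image $Y^*$. Let $\Xi$ collect the subtracted counts, the randomization of the procedure, and added noise with spectral density $\tilde f-f$, where $\tilde f$ is chosen below. Then $\Xi$ is independent of $Y^*$ and the remaining counts, and $\mathcal R$ is a function of $(Y^*,\Xi)$.

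Let $\mathcal A$ be the set of placements with types in $A^*$ whose supports meet $\mathcal V$. Gaussian vectors maximize entropy for a given covariance, so (A.1) gives
$$
\limsup_nn^{-1}I(\theta_{\mathcal A};Y^*)\le C_f(A^*).
$$
Since $H(\theta_e)\ge\delta_eL$,
$$
H(\theta_{\mathcal A}\mid Y^*,\Xi)\ge n\delta L\{w(A^*)-c(A^*)-o(1)\}.\tag{A.7}
$$
We will show that linear filters alone already reduce the entropy to this value. A procedure that found a positive fraction of these clusters would reduce it further.

*Choice of rates.* By uniqueness of $A^*$, there is $\gamma\in(0,1)$ with
$$
c(A)+(1-\gamma)w(A^*\setminus A)\ge c(A^*)\qquad(A\subseteq A^*).
$$
The function $c$ is submodular, because $g_A$ is additive and the logarithm is concave. As in Edmonds (1970), maximize $\sum_{k\in A^*}y_k$ subject to
$$
0\le y_k\le(1-\gamma)w_k,\qquad \sum_{k\in A}y_k\le c(A)\quad(A\subseteq A^*).
$$
By submodularity, the sets $A$ for which equality holds are closed under unions. Let $A_0$ be the largest. By maximality, $y_k=(1-\gamma)w_k$ outside $A_0$. Thus $\sum_ky_k=c(A_0)+(1-\gamma)w(A^*\setminus A_0)\ge c(A^*)$, and so $\sum_ky_k=c(A^*)$.

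Fix $\varepsilon\in(0,1)$, take $\tilde f$ from A2, and set $r_k=(y_k-2\varepsilon)_+/w_k\le1-\gamma$. For nonempty $A\subseteq A^*$, the sum $\sum_Aw_kr_k$ is either zero or at most $c(A)-2\varepsilon$. Also $C_{\tilde f}(A)>0$. By A2(a), Lemma 1 applies for small $\delta$, with $B=A^*$ and $D=\varnothing$. Take $\mathcal V'$ to be the set of sites at distance greater than $\ell$ from $\mathcal V^c$.

*Entropy of one count.* For $e=(k,v)\in A^*\times\mathcal V'$ with filter $\phi$, let $\mathcal F_e=\{T_{U(e)}(\phi)>1-\varepsilon\}$. If $r_k=0$, let $\mathcal F_e$ be the sure event. Lemma 2 gives
$$
P(\mathcal F_e)\le\delta^{r_k-2\varepsilon-o(1)},\qquad P(\mathcal F_e^c,\ \theta_e\ge1)=o(\delta).
$$
Let $\mathcal H_e$ be the event that $|\mathcal R|\le L\delta n$ and $\mathcal R$ meets the support of $t_e$. Put $p_e=P(\mathcal H_e,\theta_e\ge1)$. Each site lies in boundedly many supports, so $\sum_eP(\mathcal H_e)=O(L\delta n)$.

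Consider a cell of a partition that has probability $P$, and on which $\theta_e\ge1$ has joint probability $p$. It contributes at most $p\log(P/p)+p$ to the conditional entropy of $1\{\theta_e\ge1\}$. For every $z>0$, this is at most $p\log(1/z)+zP$.

Apply this bound to the cells $\mathcal H_e$, $\mathcal F_e\setminus\mathcal H_e$ and $(\mathcal F_e\cup\mathcal H_e)^c$, with $z=1/L$, $z=\delta^{1-r_k+3\varepsilon}$ and $z=\delta$, respectively. We obtain
$$
H(\theta_e\mid1_{\mathcal H_e},1_{\mathcal F_e})\le(\delta_e-p_e)(1-r_k+3\varepsilon)L+P(\mathcal H_e)/L+o(\delta L).
$$
Both events are determined by $Y^*$, $\Xi$, the boundary counts and the earlier counts. Sum by the chain rule, using $\sum_kw_kr_k\ge c(A^*)-2K\varepsilon$ and $1-r_k\ge\gamma$:
$$
H(\theta_{\mathcal A}\mid Y^*,\Xi)\le n\delta L\{w(A^*)-c(A^*)+(2K+3)\varepsilon+o(1)\}-\gamma L\sum_ep_e .
$$
Compare this with (A.7). Boundary placements are negligible, $\gamma$ does not depend on $\varepsilon$, and $\varepsilon$ is arbitrary. Hence $\sum_{e\in\mathcal A}p_e=o(\delta n)$, uniformly over procedures.

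*Conclusion.* Let $\mathcal S_{A^*}$ be the set of points covered by clusters with types in $A^*$. The last bound gives
$$
E\big[|\mathcal R\cap\mathcal S_{A^*}|;\ |\mathcal R|\le L\delta n\big]=o(\delta n).
$$
If $|\mathcal R|>L\delta n$, the false discovery proportion is at least $1-|\mathcal V_1|/(L\delta n)$. This event therefore has probability at most $\mathrm{FDR}+O(1/L)$. Since $|\mathcal S_{A^*}|/n$ converges to a constant in $L^1$,
$$
E|\mathcal R\cap\mathcal S_{A^*}|\le\{(1-\beta)\mathrm{FDR}+o(1)\}E|\mathcal V_1| .
$$
The other clusters contribute at most $(\beta+o(1))E|\mathcal V_1|$. ∎

## Appendix B: Proofs for Section 4.2

### B.1. Proof of Corollary 1

Dominated convergence gives $c(A)=u\sum_{k\in A}w_kJ_k$, which identifies $A^*$. Take $\tilde f=f+\eta$ for a small constant $\eta>0$. Then A2(a) holds because $\int|\hat t_k|^2/(f+\eta)\uparrow J_k$ as $\eta\downarrow0$.

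Parseval's identity gives $\sum_{e'}G(e,e')^2=O(L^2)$, so A2(b) holds with $\Delta=O(L^{10})$. Finally, $g\le\eta$ for small $\delta$. Each integral $\int|\hat t_e-\hat t_{e'}|^2/(f+2\eta)$ is positive. By the Riemann–Lebesgue lemma, it has a positive limit as the two sites separate. This gives A2(c). ∎

### B.2. Proof of Corollary 2

For a trigonometric polynomial $P$, we have
$$
\sqrt\tau\,\Big|\int\frac{P(\xi)e^{i\xi\cdot x}}{a^2+\tau}\Big|\le\frac{C_P}{(1+|x|)^{1/2}}\quad(0<\tau\le1),\qquad
\lim_{\tau\downarrow0}\sqrt\tau\int\frac P{a^2+\tau}=\int_\Gamma P\,d\nu.\tag{B.1}
$$
To verify this, use a smooth cutoff to separate a region $|a|\le s_0$ in which all level surfaces remain curved. Outside that region the amplitude $P/(a^2+\tau)$ has uniformly bounded derivatives, and its contribution to the integral is $O((1+|x|)^{-1})$.

Inside the region, apply the co-area formula. A smooth measure on a compact hypersurface with a nonzero principal curvature at each point has Fourier transform $O((1+|x|)^{-1/2})$ [Littman (1963)]. This stationary phase bound is uniform over the compact family $\{a=s\}$, $|s|\le s_0$. Both assertions now follow from $\int_{\mathbb R}(s^2+\tau)^{-1}ds=\pi/\sqrt\tau$.

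In part I, substitute $a=\mu\sqrt\delta\,s$ in the co-area formula for $C_f(A)$. The region $|a|>s_0$ contributes $O(\delta\mu^2)=o(\delta L)$. Dominated convergence and $\int_{\mathbb R}\log(1+y^2/s^2)\,ds=2\pi|y|$ give the stated $c(A)$.

In part II, (B.1) gives
$$
C_f(\{1\})=\frac12\int_{\sigma^2}^{\sigma^2+\delta\mu^2}\Big(\int\frac1{a^2+\tau}\Big)d\tau\sim\kappa\big(\sqrt{\sigma^2+\delta\mu^2}-\sigma\big).
$$
The last expression equals $\delta L$ at $\mu=\mu_*$. It vanishes at $\mu=0$, is convex in $\mu$ and is concave in $\mu^2$. At $\mu=u\mu_*$, its ratio to $\delta L$ therefore lies between $u$ and $u^2$. It suffices to argue along subsequences on which this ratio converges, and A1 holds on each of them.

For A2 in both parts, take $\tilde f=a^2+\tau$ with $\tau=\sigma^2+(\eta\delta L)^2$, where $\sigma=0$ in part I. Then
$$
C_f(A)-C_{\tilde f}(A)\le\frac12\int\log\Big(1+\frac{(\eta\delta L)^2}{a^2}\Big)\sim\kappa\eta\delta L,
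$$
which gives A2(a) for small $\eta$.

For fixed $\eta$ we have $\mu^2\asymp L\sqrt\tau$ and $g=O(\tau)$. By (B.1), placements at sites $v,v'$ satisfy $|G(e,e')|\le CL(1+|v-v'|)^{-1/2}$. Hence A2(b) holds with $\Delta=O(L^{10d})$.

For A2(c), bound $\tilde f+g$ above by $a^2+C\tau$. For sufficiently distant sites, (B.1) shows that the cross term is small relative to the two diagonal terms, which are of order $L$. Finitely many pairs remain up to translation, and for each of them $\int_\Gamma|\hat t_e-\hat t_{e'}|^2d\nu>0$. In part I this is assumed. In part II it holds because a curved surface cannot lie in the hyperplanes $\xi\cdot x\in2\pi\mathbb Z$ with $x\ne0$. ∎

### B.3. Proof of Corollary 3

Here $c(\{1\})=\frac u2\log(1+z)$. Take $\tilde f=f$. For sites differing by $x$, we have $G(e,e')=uzL\chi(x)+O(\delta^2)$, which gives A2(b). The left side of A2(c) is at least $2uzL\{1-\chi(x)\}/(1+z)$. ∎

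### B.4. Proof of Theorem 4.4

Let $P_0$ be the law of pure noise, and choose $\tau_0$ with $P_0(p^*<\tau_0)\le\sqrt\delta\le P_0(p^*\le\tau_0)$. A neighborhood meets a cluster with probability $O(\delta)$. The field $Y$ is mixing, so the ergodic theorem shows that at least $\sqrt\delta\,n/2$ sites have $p^*\le\tau_0$, with probability tending to one.

On $\{\hat\tau\ge\tau_0\}$ the false discovery proportion is therefore $1-o(1)$ in probability. Hence $P(\hat\tau\ge\tau_0)\le\mathrm{FDR}+o(1)$. Since $|\mathcal V_1|/n$ converges in $L^1$, this event contributes at most $\mathrm{FDR}+o(1)$ to the sensitivity.

On $\{\hat\tau<\tau_0\}$, only sites with $p^*<\tau_0$ are rejected. The noise covariance on $\mathcal N$ is fixed and nonsingular. Given that exactly one cluster meets $v+\mathcal N$, the Cauchy–Schwarz inequality gives
$$
P(p^*(v)<\tau_0\mid m)\le\delta^{1/4}e^{C\mu^2}\to0 .
$$
Two or more clusters meet the neighborhood with probability $O(\delta^2)$. This event thus contributes $o(1)$ to the sensitivity. ∎

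## References

- Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52**.
- Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.* **11**.
- Carmon, Y. and Shamai, S. (2015). Lower bounds and approximations for the information rate of the ISI channel. *IEEE Trans. Inform. Theory* **61**.
- Chi, Z. (2007). On the performance of FDR control: Constraints and a partial solution. *Ann. Statist.* **35**.
- Cioffi, J., Dudevoir, G., Eyuboglu, M. and Forney, G. D. (1995). MMSE decision-feedback equalizers and coding I. *IEEE Trans. Commun.* **43**.
- Donoho, D., Javanmard, A. and Montanari, A. (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inform. Theory* **59**.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.
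- Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38**.
- Helson, H. and Lowdenslager, D. (1958). Prediction theory and Fourier series in several variables. *Acta Math.* **99**.
- Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**.
- Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. Ser. B* **70**.
- Ke, Z. T., Jin, J. and Fan, J. (2014). Covariate assisted screening and estimation. *Ann. Statist.* **42**.
- Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: Splitting a single data point. *J. Amer. Statist. Assoc.* **120**.
- Littman, W. (1963). Fourier transforms of surface-carried measures and differentiability of surface averages. *Bull. Amer. Math. Soc.* **69**.
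- Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits of learning a sparse rule. *Adv. Neural Inf. Process. Syst.* **33**.
- Méasson, C., Montanari, A., Richardson, T. and Urbanke, R. (2009). The generalized area theorem and some of its consequences. *IEEE Trans. Inform. Theory* **55**.
- Reeves, G., Xu, J. and Zadik, I. (2021). The all-or-nothing phenomenon in sparse linear regression. *Math. Stat. Learn.* **3**.
- Rimoldi, B. (2001). Generalized time-sharing: A low-complexity capacity-achieving multiple-access technique. *IEEE Trans. Inform. Theory* **47**.
- Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. *J. R. Stat. Soc. Ser. B* **71**.
- Sun, W., Reich, B., Cai, T. T., Guindani, M. and Schwartzman, A. (2015). False discovery control in large-scale spatial multiple testing. *J. R. Stat. Soc. Ser. B* **77**.
- Tilli, P. (1998). A note on the spectral distribution of Toeplitz matrices. *Linear Multilinear Algebra* **45**.
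- Tomas, P. (1975). A restriction theorem for the Fourier transform. *Bull. Amer. Math. Soc.* **81**.
- Zhang, C., Fan, J. and Yu, T. (2011). Multiple testing via $\mathrm{FDR}_L$ for large-scale imaging data. *Ann. Statist.* **39** 613–642.
- Zhao, Z. and Sun, W. (2023). False discovery rate control for structured multiple testing: Asymmetric rules and conformal $q$-values. arXiv:2311.15322.
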